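\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newlist{parts}{enumerate}{1}
\setlist[parts]{label=(\roman*),itemsep=1pt}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Sharp Complexity Threshold for\\ Cohypomonotone Problems at Finite Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

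\begin{document}
\maketitle

\begin{abstract}
An $L$-Lipschitz, $\rho$-comonotone equation in $\R^d$ can be solved with a dimension-free number of operator evaluations when $\rho>-1/L$, and it has been conjectured that first-order methods cannot go further. We prove that $-1/L$ is the exact threshold for polynomial query complexity among deterministic finite-precision methods. For every fixed $\rho<-1/L$, such a method needs $\exp(\Omega(\log^2d/(\log\log d)^6))$ evaluations before it improves at all on the residual of its starting point. The method receives exact values, has unlimited time and memory, and may use $d^{1/200}$ bits for each coordinate of a query. The hard operators are bijections that preserve all distances up to a factor arbitrarily close to one. They are built from a binary tree of slow nonlinear rotations whose total distortion grows only with the square root of its depth.
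\end{abstract}

\section{Introduction}\label{sec:intro}

How much nonmonotonicity can an algorithm tolerate? For a general Lipschitz operator, finding an equilibrium takes exponentially many evaluations \citep{hpv,rubinstein}. Cohypomonotonicity makes the question quantitative. It measures the departure from monotonicity by a single parameter $\rho<0$, to be compared with the Lipschitz constant $L$.

The known tractable range has grown steadily. \citet{ddj} handled $\rho>-1/(8L)$. The range $\rho>-1/(2L)$ was reached by \citet{leekim} and \citet{pethick22}. \citet{pxc} obtained last iterate rates on that range by linear interpolation with an approximate proximal point (RAPP). \citet{akw} then reached $\rho>-1/L$. They point to a conjecture of \citet{fan} that this is the limit for first-order methods.

Linear examples cannot establish such a limit. They show that particular methods diverge \citep{pethick22,gorbunov}. They also exclude dimension-free rates, since an orthogonal map is $(-1/L)$-comonotone and the usual shift construction forces order $d$ queries. But any affine problem is solved with $d+1$ queries. A method that spends polynomially many queries on estimating Jacobians, learning a preconditioner or generating cutting planes could therefore conceivably handle $\rho=-2/L$. We ask: \emph{Does polynomial query complexity really end at $\rho=-1/L$?} We show that it does for deterministic methods working at finite precision.

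\begin{table}[t]
\centering\small
\caption{Evaluations needed to reach a fixed accuracy on $L$-Lipschitz, $\rho$-comonotone problems in $\R^d$, for fixed $\rho L$.}
\label{tbl:overview}
\smallskip
\begin{tabular}{llll}
\toprule
Range & Methods & Evaluations & Reference\\
\midrule
$\rho>-1/(2L)$ & RAPP & independent of $d$ & \citet{pxc}\\
$\rho>-1/L$ & inexact fixed-point iterations & independent of $d$ & \citet{akw}\\
$\rho\le-1/L$ & all deterministic & $\Omega(d)$ & linear examples\\
$\rho<-1/L$ & all deterministic, $d^{1/200}$ bits & $d^{\,\Omega(\log d/(\log\log d)^6)}$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are as follows.
\begin{enumerate}[leftmargin=1.5em]
\item We prove a superpolynomial lower bound for every fixed $\rho<-1/L$ (Theorem~\ref{thm:main}). There is no restriction on how iterates are formed from past answers. Within this model, no method with polynomial complexity can extend the range of the relaxed proximal point method, except possibly to its endpoint.
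\item The bound holds for a very well-conditioned class of equations. For every $\delta>0$, it applies to inverting a bijection of $\R^d$ with distortion at most $1+\delta$. At distortion exactly $1$ the map is affine and $d+1$ queries suffice.
\item We construct a resisting oracle that survives long after the queries span $\R^d$. All of its answers lie in one hyperplane, yet they agree with a single near-isometry of $\R^d$ onto itself.
\end{enumerate}
Table~\ref{tbl:overview} places the result in context. Sections~\ref{sec:soft}--\ref{sec:adversary} give the construction, and all proofs are in the appendix.

\section{Related work}\label{sec:related}

\paragraph{Cohypomonotone problems}
Proximal methods for this class were studied by \citet{cp}, and the resolvent theory behind the range $\rho>-1/L$ is due to \citet{bmw}. Cohypomonotonicity implies the weak Minty condition of \citet{ddj}, so our lower bound covers that class too. Dimension-dependent methods are a real alternative to proximal ones in nonmonotone problems. Examples are the ellipsoid methods of \citet{afsz} and \citet{sfj} under the Minty condition.

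\paragraph{Lower bounds}
Resisting oracles go back to \citet{ny}. In their usual dimension-free form they spend a new orthogonal direction on each query. The exponential bounds of \citet{hpv} and \citet{rubinstein} concern general Lipschitz maps and give no control of $\rho L$. \citet{sa} show that minimax problems can be strictly easier than general operator problems. Our theorem concerns general operators.

\paragraph{Near-isometries and dimension reduction}
Rotating by an angle that changes slowly with the logarithm of a scale is an idea of \citet{john}. High-dimensional versions appear in \citet{kp}, \citet{mat} and \citet{kalton}. Closest to Section~\ref{sec:split} are the outer bi-Lipschitz extensions of \citet{mmmr}, who use a spiral with second-order distortion to extend near-isometries of subsets of the line. We also use three standard tools: random projections \citep{jl}, Whitney-type partitions of unity with logarithmic loss \citep[cf.][]{leenaor}, and the binary merging scheme of \citet{bs}. A fixed linear projection cannot replace our construction, because adaptive queries find its kernel. See \citet{hw} and \citet{brvv} for adaptive attacks on sketches and for robustness against them.

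\section{Setup}\label{sec:setup}

We seek a zero of an operator $F:\R^d\to\R^d$ with the following properties.
\begin{assumption}\label{ass:F}
For all $z,z'\in\R^d$,
\begin{parts}
\item $\|Fz-Fz'\|\le L\|z-z'\|$,
\item $\ip{Fz-Fz'}{z-z'}\ge\rho\|Fz-Fz'\|^2$.
\end{parts}
Moreover $Fz^\star=0$ for some $z^\star$ with $\|z^\star\|\le1$.
\end{assumption}
This is the unconstrained case of the inclusion studied by \citet{pxc}, so a lower bound here applies to that problem as well.

\begin{definition}
A \emph{$B$-bit method} chooses points $z^1,z^2,\dots$ in $(2^{-B}\mathbb Z\cap[-2^B,2^B])^d$. Each $z^t$ is an arbitrary deterministic function of the exact values $Fz^1,\dots,Fz^{t-1}$. The output counts as a query.
\end{definition}

\begin{thm}\label{thm:main}
There is an absolute constant $c_0>0$ such that the following holds for all $\delta\in(0,1)$ and $d\ge d_0(\delta)$. Let $B=\lfloor d^{1/200}\rfloor$. For every $B$-bit method there is an operator $F$ satisfying Assumption~\ref{ass:F} with $L=1$ and $\rho=-(1+\delta)$ such that
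\[
\|Fz^t\|\ \ge\ \|F0\|\ \ge\ \tfrac12
\qquad\text{for all}\quad t\le\exp\Big(\frac{c_0\,\delta^2\log^2d}{(\log\log d)^6}\Big).
\]
The operator is a bijection of $\R^d$ with $(1+\delta)^{-1}\|z-z'\|\le\|Fz-Fz'\|\le\|z-z'\|$ for all $z,z'$.
\end{thm}

\begin{remark}[The other side of the threshold]
The known upper bound holds in the same model. Let $L=1$ and $\rho=-(1-\delta)$, and let $Jz$ be the fixed point of the contraction $w\mapsto z-(1-\delta/2)Fw$. Assumption~\ref{ass:F} gives $\ip{z-Jz}{z-z^\star}\ge\frac\delta2\|z-Jz\|^2$. Hence the step $z\mapsto z-\frac\delta2(z-Jz)$ decreases $\|z-z^\star\|^2$ by at least $\frac{\delta^2}{16}\|F(Jz)\|^2$. To reach residual $\epsilon$ it suffices to compute $Jz$ up to a small multiple of $(\delta\epsilon)^2$. This is RAPP in the range of \citet{akw}. It uses $\mathrm{poly}(1/\delta,1/\epsilon)$ queries with $B=O(\log\frac d{\delta\epsilon})$.
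\end{remark}

\begin{remark}[Inexact feedback]
Rounding each query to the grid shows that the bound also holds for real queries in $[-2^B,2^B]^d$, if answers may carry an error of norm $\sqrt d\,2^{-B}$. The lower bound on the residual drops by the same amount.
\end{remark}

\paragraph{Parameters and notation}
The letter $C$ denotes absolute constants. Fix $\varepsilon\in(0,\frac1{10})$, which will be a small multiple of $\delta$. Let $c_1$ be a small absolute constant and set
\begin{equation}\label{eq:param}
k=\Big\lfloor\frac{c_1\varepsilon^2\log^2d}{(\log\log d)^6}\Big\rfloor,\quad
n=2^k,\quad R=k^{10},\quad \lambda=\sqrt k,\quad \Lambda=d^{1/50},\quad \gamma=2^{-4B}.
\end{equation}
Let $M$ be the largest integer with $R^{5(M+1)}\le d^{1/100}$. We always take $d$ large in terms of $\varepsilon$. Then
\begin{equation}\label{eq:param2}
n\ge d,\qquad \lambda\le M\le k,\qquad \frac{\sqrt k\,\log^2R}{M}\le C\sqrt{c_1}\,\varepsilon .
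\end{equation}
We regard $\CC^m$ as a real Euclidean space. Paths are Lipschitz and are parametrized by $[0,1]$. A dot denotes the derivative along a path, which exists almost everywhere. The symbol $\Delta$ denotes the difference between the values at two points, such as the ends of a path.

\section{Soft projections}\label{sec:soft}

The adversary must treat the part of a query that is related to past data differently from the rest. Projecting onto the span of the data is useless, since that span soon becomes $\R^d$. We instead remove only short combinations of data directions.

Let $\cA$ be a finite family of vectors in $\R^m$, called \emph{atoms}. For $\eta\in\CC^m$ write $A\eta=(a^\top\eta)_{a\in\cA}$. Given weights $w\in[0,\infty)^{\cA}$, define
\[
\|u\|_w=\inf\Big\{\|\zeta\|:u=\sum_aw_a\zeta_aa\Big\},\qquad
\|u\|_{\cA}=\inf\Big\{\|\zeta\|_1:u=\sum_a\zeta_aa\Big\},
\]
where $\zeta\in\CC^{\cA}$ and $\inf\emptyset=\infty$. Both satisfy the triangle inequality, and $\|u\|_w$ is nonincreasing in $w$. Writing $\odot$ for the entrywise product, Cauchy--Schwarz gives
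\begin{equation}\label{eq:dual}
|\ip u\eta|\le\|u\|_w\,\|w\odot A\eta\|,\qquad \|u\|_{\cA}\le\|w\|\,\|u\|_w .
\end{equation}
If a real-linear map $T:\CC\to\CC$ is applied to each coordinate, then $\|Tu\|_w\le\|T\|\|u\|_w$.

Put $q=8k$. For a threshold $\theta$, the \emph{soft projection} of $\xi\in\CC^m$ is
\begin{equation}\label{eq:soft}
\eta=\argmin_{\eta'}\ \tfrac12\|\eta'-\xi\|^2+\tfrac12\|w\odot A\eta'\|^2+\frac1{2q}\sum_a\Big|\frac{a^\top\eta'}\theta\Big|^{2q}.
\end{equation}
The last term makes $\eta$ nearly orthogonal to every atom. The middle term makes its derivative nearly orthogonal to the atoms of large weight. The optimality condition is $\xi-\eta=\sum_a\mu_aa$, where
\[
\chi=A\eta,\qquad h_a=\theta^{-1}|\chi_a/\theta|^{q-1},\qquad \mu_a=(w_a^2+h_a^2)\chi_a .
\]

\begin{lemma}\label{lem:soft}
Suppose there are at most $n^4$ atoms, each of norm at most $2$. Let $\theta\in[1/n,1]$ and $\|\xi\|\le9$.
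\begin{parts}
\item We have $\|\eta\|^2+\|\xi-\eta\|^2\le\|\xi\|^2$, $\ \|\chi\|_\infty\le2\theta$ and $\|h\|\le C\|\xi\|/\theta$. Also $\mu=(w+h)\odot\zeta$ with $\|\zeta\|\le2\theta\|w+h\|$.
\item Along a path of $(\xi,w)$, the quantity $\cE=(\|w\odot\dot\chi\|^2+\|h\odot\dot\chi\|^2)^{1/2}$ satisfies
\[
\cE^2\le2\ip{\dot\xi-\dot\eta}{\dot\eta}+16\theta^2\|\dot w\|^2,\qquad
\|\dot h\|\le Ck(\cE+\|\dot\eta\|)/\theta .
\]
Also $\dot\mu=(w+h)\odot\zeta$ with $\|\zeta\|\le Ck\cE+4\theta\|\dot w\|$.
\item If $s>0$ is Lipschitz along the path and $r=s\eta$, then for every $\tau\in[0,1]$,
\[
\|w(\tau)\odot A\Delta r\|\le\int s\cE+4\theta\int\big(s\|\dot w\|+|\dot s|\|w\|\big)+2\theta\|w(\tau)\|\int|\dot s| .
\]
\end{parts}
\end{lemma}

Queries can cluster at many scales, so we apply \eqref{eq:soft} relative to a nearby base point. Let $P$ be a set of at most $n$ points. Its \emph{directions} are the unit vectors $(p-p')/\|p-p'\|$, indexed by ordered pairs $p\ne p'$. Given numbers $\delta_p>0$ with $\|p-p'\|\le\delta_p+\delta_{p'}$, define
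\begin{equation}\label{eq:base}
s=\min_p\delta_p,\quad f_p=(3-\delta_p/s)_+^{k+1},\quad \pi=\frac f{\|f\|},\quad
\beta=\sum_p\pi_p^2\,p,\quad w^\circ_{pp'}=\pi_p\pi_{p'}\ \ (p\ne p').
\end{equation}
The base point $\beta$ is an average of points with $\delta_p<3s$, and $\|w^\circ\|\le1$.

\begin{lemma}\label{lem:base}
Take the directions of $P$ as atoms. Along a path, put $\sigma=\max_p|\dot\delta_p|$. Then $|\dot s|\le\sigma$, $\ s\|\dot w^\circ\|\le Ck\sigma$ and $\|\dot\beta\|_{w^\circ}\le Ck\sigma$.
\end{lemma}

\section{Splitting off a finite set}\label{sec:split}

We now build a near-isometry of $\CC^m$ that approximately multiplies the points of a finite set $P\subset\R^m$ by $\ii$, and whose displacement varies only through short combinations of directions of $P$. On a real input, the imaginary part of the output holds the component related to $P$, and the real part holds the remainder.

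The construction applies $M$ soft projections with decreasing thresholds. This cuts the input into $M+1$ pieces, which are rotated by angles decreasing evenly from a right angle to zero. Increments of nonadjacent pieces are almost orthogonal, so only adjacent pieces cause distortion.

Two features will matter when many such maps are composed. First, the pieces are computed after stretching the imaginary part by $S(v+\ii b)=v+\ii\lambda b$. Second, a \emph{cutoff} $c>0$ makes the weights small for inputs much smaller than $c$. For a path of $(u,c)\in\CC^m\times(0,\infty)$ write
\begin{equation}\label{eq:speed}
y=Su,\qquad \omega=\min\{1,\|y\|/c\},\qquad \sigma=\|\dot y\|+\omega|\dot c| .
\end{equation}

\begin{prop}[Splitter]\label{prop:split}
Let $0\in P\subset\R^m$ with $|P|\le n$, and take the directions of $P$ as atoms. There are locally Lipschitz maps $G=G_P(u,c)\in\CC^m$ and $w=w_P(u,c)\ge0$ with the following properties.
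\begin{parts}
\item $\|G-\ii u\|\le C\min\{\|y\|,\ \dist(y,P)+c\}$ and $\|w\|\le d^{1/100}\omega$.
\item Along every path, $\|\dot G\|\le C\sigma$, $\ \|\dot G-\dot u\|_w\le\sigma$ and $c\|\dot w\|\le d^{1/100}\sigma$.
\item Suppose $1/R\le c/c'\le R$, and let $\ell=\int\sigma$ along the segment from $(u,c)$ to $(u',c')$. Then
\[
\big|\|\Delta G\|^2-\|\Delta u\|^2\big|\le\frac{C\ell^2}{\lambda M}.
\]
\end{parts}
\end{prop}

\begin{remark}\label{rem:stretch}
For a fixed cutoff and $u=v+\ii b$, the error in (iii) is $\frac C{\lambda M}\|\Delta v\|^2+\frac{C\lambda}M\|\Delta b\|^2$. If each of $k$ successive splitters has its own imaginary coordinates, the first term is paid $k$ times and the second effectively once. The total is of order $(k/\lambda+\lambda)/M=2\sqrt k/M$. This allows $k$ to be nearly $\log^2d$. Without the stretch it would allow only $k=O(\log d)$, and the lower bound would not be superpolynomial.
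\end{remark}

\section{A tree of splitters}\label{sec:tree}

We work in the large auxiliary space $\cZ=(\R^d)^n\oplus\ii(\R^d)^n$. Each of its two halves consists of $n$ copies of $\R^d$, called \emph{slots}.

Take the complete binary tree with leaves $1,\dots,n$. An internal node $\nu$ has a left interval of leaves $I_\nu^-$ and a right interval $I_\nu^+$. It carries a set $P_\nu\subset\R^d$ as in Proposition~\ref{prop:split}. The node reads
\[
u_\nu=(\text{slot }\max I_\nu^+)+\ii\,(\text{slot }\max I_\nu^-)
\]
from the first half and overwrites these two slots by $G_{P_\nu}(u_\nu,c_\nu)$. Its imaginary output thus becomes the real input of its left child, and its real output becomes that of its right child. Its imaginary slot has not been touched by any node above it.

The nodes of equal depth form a \emph{layer}, and the $k$ layers are applied from the root down. We append a last layer with a single node $*$. It applies a splitter with a set $P_*\subset(\R^d)^n$ to all of $\cZ\cong\CC^{dn}$.

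The cutoffs depend on the initial input $z\in\cZ$ and on a parameter $s>0$. Order the nodes of a layer from left to right, put $y_\nu=Su_\nu$, and set
\begin{equation}\label{eq:cutoff}
c_\nu=\varphi+\frac{t_\nu}R,\qquad t_\nu^2=\sum_{\nu'>\nu}\|y_{\nu'}\|^2,\qquad
\varphi=\kappa\,(s+\gamma^2\|z\|),\qquad \kappa=\frac1{R\sqrt B}.
\end{equation}
Call the resulting map $\Phi(z,s)=z+K(z,s)$. Each direction $a$ of each node gives two real atoms in $\cZ$, one placed in the real position of the node and one in its imaginary position. Give both the weight of $a$ at that node, and let $W(z,s)$ be the vector of all these weights.

\begin{prop}\label{prop:tree}
For any choice of the sets $P_\nu$ and $P_*$:
\begin{parts}
\item $\big|\|\Delta\Phi\|^2-\|\Delta z\|^2\big|\le\varepsilon(\|\Delta z\|^2+|\Delta s|^2)$.
\item $\|W\|\le\Lambda$. Along every path, both $\|\dot K\|_W$ and $s\|\dot W\|$ are at most $\Lambda(\|\dot z\|+|\dot s|)$.
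\end{parts}
The same holds if the last layer is omitted.
\end{prop}

\begin{remark}
The tree has $n-1\gg d$ nodes, but their total weight is at most $d^{1/50}$. This is the purpose of \eqref{eq:cutoff}: only a few nodes per length scale carry appreciable weight. It is also the step that requires a bound on the number of scales, and hence on the precision.
\end{remark}

\section{Returning to dimension \texorpdfstring{$d$}{d}}\label{sec:transfer}

A lower bound in dimension $2dn$ would be worthless. However, Proposition~\ref{prop:tree}(ii) says that $\Phi$ differs from the identity only through short combinations of atoms. This lets us transport it to $\R^d$ along any linear map that nearly preserves the inner products of atoms.

\begin{prop}\label{prop:transfer}
Let $X\subset\cZ$ consist of at most $n$ points at mutual distance at least $2\gamma$, and add its directions to the atoms of $\Phi$. Let $\Pi:\cZ\to\R^d$ be a real-linear map that preserves distances on $X$ and satisfies
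\begin{equation}\label{eq:JL}
|\ip{\Pi a}{\Pi a'}-\ip a{a'}|\le\Lambda^{-11}\qquad\text{for all atoms }a,a'.
\end{equation}
Then there is $\Psi:\R^d\to\R^d$ with $\Psi(\Pi x)=\Pi\Phi(x,\gamma)$ for all $x\in X$ and
\[
\big|\|\Psi y-\Psi y'\|^2-\|y-y'\|^2\big|\le C\varepsilon\|y-y'\|^2\qquad\text{for all }y,y'\in\R^d.
\]
\end{prop}

\section{The resisting oracle}\label{sec:adversary}

Let $x_1=0$ and let $x_2,\dots,x_{n-1}$ be the first distinct nonzero queries, padded with arbitrary grid points if necessary. Repeated queries receive their earlier answers. We identify $x_t$ with the vector of $\cZ$ that holds $x_t$ in slot $n$ of the first half and zero elsewhere.

The set $P_\nu$ is fixed at time $\max I^-_\nu$. When $x_t$ arrives, the oracle proceeds as follows.
\begin{enumerate}[leftmargin=1.5em]
\item It runs the $k$ tree layers on $x_t$ with $s=\gamma$, using the rules below.
\begin{itemize}
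\item A node with $\max I^-_\nu<t$ applies its splitter.
\item A node with $t\in I^-_\nu$ records its input, which is real, and multiplies it by $\ii$.
\item A node with $\min I^-_\nu>t$ receives zero and returns zero.
\end{itemize}
The result $\hat p_t\in(\R^d)^n$ is supported on slots $1,\dots,t$.
\item For the node with $\max I^-_\nu=t$, it lets $P_\nu$ consist of $0$ and the recorded inputs. Every node that touches slot $t$ now has its set fixed, so the tree atoms in slot $t$ are known.
\item It chooses an orthogonal matrix $O_t$ such that, for every tree atom $a$ in slot $t$,
\begin{equation}\label{eq:fresh}
|\ip{O_ta}{e_1}|\le d^{-1/3},\qquad |\ip{O_ta}{O_la'}|\le d^{-1/3}
\end{equation}
for all tree atoms $a'$ in slots $l<t$. It sets $Q_t=(I-e_1e_1^\top)O_t$.
\item It answers
\begin{equation}\label{eq:answer}
Fx_t=\frac{v_t}{\sqrt{1+\delta}}-\frac{e_1}{1+\delta},\qquad v_t=\sum_{l\le t}Q_l(\hat p_t)_l .
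\end{equation}
\end{enumerate}
Since $v_1=0$ and $v_t\perp e_1$, no answer has smaller norm than the first. It remains to find one operator that agrees with all the answers. A node fixed later acts on its recorded inputs almost exactly as multiplication by $\ii$, so the finished tree reproduces each $\hat p_t$ up to an exponentially small error. The last layer moves these vectors to the second half of $\cZ$. We then apply Proposition~\ref{prop:transfer} with a map $\Pi$ that uses the matrices $Q_l$ on the second half, and new rotations, chosen after all the queries, on the first half. Appendix~\ref{app:main} gives the details.

\section{Conclusion \& limitations}

For deterministic finite-precision methods, the query complexity of cohypomonotone equations changes from dimension-free to superpolynomial at $\rho=-1/L$. The range of the relaxed proximal point method therefore reflects a property of the problem class.

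The theorem has several limits. It does not cover randomized methods, or methods that use more than $d^{1/200}$ bits per coordinate, such as methods with exact real queries. We have not optimized that exponent, and the dimension $d_0(\delta)$ is very large. The bound is quasi-polynomial, and we do not know the true growth just beyond the threshold. We do not decide whether polynomially many queries suffice at the endpoint $\rho=-1/L$. Finally, the hard operators are not shown to be gradient fields of two-player zero-sum games, so the theorem makes no claim about that subclass.

\begin{thebibliography}{99}\small
\bibitem[Alacaoglu et~al.(2024)]{akw} A.~Alacaoglu, D.~Kim, and S.~J. Wright. Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity. arXiv:2402.05071, 2024.
\bibitem[Anagnostides et~al.(2025)]{afsz} I.~Anagnostides, G.~Farina, T.~Sandholm, and B.~H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.
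\bibitem[Bauschke et~al.(2021)]{bmw} H.~H. Bauschke, W.~M. Moursi, and X.~Wang. Generalized monotone operators and their averaged resolvents. \emph{Mathematical Programming}, 189, 2021.
\bibitem[Bentley and Saxe(1980)]{bs} J.~L. Bentley and J.~B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. \emph{Journal of Algorithms}, 1, 1980.
\bibitem[Bogdanov et~al.(2025)]{brvv} A.~Bogdanov, A.~Rosen, N.~Vafa, and V.~Vaikuntanathan. Adaptive robustness of hypergrid Johnson--Lindenstrauss. arXiv:2504.09331, 2025.
\bibitem[Combettes and Pennanen(2004)]{cp} P.~L. Combettes and T.~Pennanen. Proximal methods for cohypomonotone operators. \emph{SIAM Journal on Control and Optimization}, 43, 2004.
\bibitem[Diakonikolas et~al.(2021)]{ddj} J.~Diakonikolas, C.~Daskalakis, and M.~I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. In \emph{AISTATS}, 2021.
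\bibitem[Fan et~al.(2024)]{fan} Y.~Fan, Y.~Li, and B.~Chen. Weaker MVI condition: Extragradient methods with multi-step exploration. In \emph{ICLR}, 2024.
\bibitem[Gorbunov et~al.(2022)]{gorbunov} E.~Gorbunov, A.~Taylor, S.~Horv\'ath, and G.~Gidel. Convergence of proximal point and extragradient-based methods beyond monotonicity: the case of negative comonotonicity. arXiv:2210.13831, 2022.
\bibitem[Hardt and Woodruff(2013)]{hw} M.~Hardt and D.~P. Woodruff. How robust are linear sketches to adaptive inputs? In \emph{STOC}, 2013.
\bibitem[Hirsch et~al.(1989)]{hpv} M.~D. Hirsch, C.~H. Papadimitriou, and S.~A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{Journal of Complexity}, 5, 1989.
\bibitem[John(1961)]{john} F.~John. Rotation and strain. \emph{Communications on Pure and Applied Mathematics}, 14, 1961.
\bibitem[Johnson and Lindenstrauss(1984)]{jl} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemporary Mathematics}, 26, 1984.
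\bibitem[Kalton(2003)]{kalton} N.~J. Kalton. A remark on quasi-isometries. \emph{Proceedings of the AMS}, 131, 2003.
\bibitem[Kalton and Peck(1979)]{kp} N.~J. Kalton and N.~T. Peck. Twisted sums of sequence spaces and the three space problem. \emph{Transactions of the AMS}, 255, 1979.
\bibitem[Kirszbraun(1934)]{kirszbraun} M.~D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fundamenta Mathematicae}, 22, 1934.
\bibitem[Lee and Naor(2005)]{leenaor} J.~R. Lee and A.~Naor. Extending Lipschitz functions via random metric partitions. \emph{Inventiones Mathematicae}, 160, 2005.
\bibitem[Lee and Kim(2021)]{leekim} S.~Lee and D.~Kim. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. In \emph{NeurIPS}, 2021.
\bibitem[Mahabadi et~al.(2018)]{mmmr} S.~Mahabadi, K.~Makarychev, Y.~Makarychev, and I.~Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. In \emph{STOC}, 2018.
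\bibitem[Matou\v{s}kov\'a(2002)]{mat} E.~Matou\v{s}kov\'a. Almost isometries of balls. \emph{Journal of Functional Analysis}, 190, 2002.
\bibitem[Nemirovski and Yudin(1983)]{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Pethick et~al.(2022)]{pethick22} T.~Pethick, P.~Latafat, P.~Patrinos, O.~Fercoq, and V.~Cevher. Escaping limit cycles: Global convergence for constrained nonconvex-nonconcave minimax problems. In \emph{ICLR}, 2022.
\bibitem[Pethick et~al.(2023)]{pxc} T.~Pethick, W.~Xie, and V.~Cevher. Stable nonconvex-nonconcave training via linear interpolation. In \emph{NeurIPS}, 2023.
\bibitem[Rubinstein(2016)]{rubinstein} A.~Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In \emph{FOCS}, 2016.
\bibitem[Shugart and Altschuler(2025)]{sa} H.~Shugart and J.~M. Altschuler. Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052, 2025.
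\bibitem[Soleymani et~al.(2026)]{sfj} A.~Soleymani, G.~Farina, and P.~Jaillet. Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691, 2026.
\end{thebibliography}

\newpage
\appendix

\section{Proofs for Section~\ref{sec:soft} (Soft projections)}

\begin{proof}[Proof of Lemma~\ref{lem:soft}]
The objective in \eqref{eq:soft} is a strongly convex polynomial, so $\eta$ depends smoothly on $(\xi,w)$. Put $x_a=|\chi_a|/\theta$.

(i) Pairing the optimality condition with $\eta$ gives
\[
\ip{\xi-\eta}\eta=\|w\odot\chi\|^2+\sum_ax_a^{2q}\ge0 .
\]
This proves the first inequality. It also gives $\sum_ax_a^{2q}\le\|\xi\|^2\le81$, so $x_a\le2$. Separate the atoms with $x_a>\frac12$ from the others, and use $x_a\le2n\|\xi\|$ and $4^q=n^{16}$:
\[
\theta^2\|h\|^2=\sum_ax_a^{2q-2}\le4\|\xi\|^2+n^4\,4^{2-q}(2n\|\xi\|)^2\le C\|\xi\|^2 .
\]
The claim on $\mu$ follows from $|\mu_a|\le2\theta(w_a+h_a)^2$.

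(ii) We have $\dot\mu_a=w_a^2\dot\chi_a+H_a\dot\chi_a+2w_a\dot w_a\chi_a$. Here $H_a$ is the Hessian of $|\chi_a/\theta|^{2q}/(2q)$ on $\CC\cong\R^2$, so $h_a^2I\preceq H_a\preceq2qh_a^2I$. This gives the claim on $\dot\mu$, and also
\[
\ip{\dot\xi-\dot\eta}{\dot\eta}=\sum_a\ip{\dot\mu_a}{\dot\chi_a}\ge\cE^2-4\theta\|\dot w\|\cE\ge\tfrac12\cE^2-8\theta^2\|\dot w\|^2 .
\]
Separating the atoms as before,
\[
\|\dot h\|^2\le\frac{q^2}{\theta^4}\sum_ax_a^{2q-4}|\dot\chi_a|^2
\le\frac{q^2}{\theta^2}\big(4\cE^2+n^4\,4^{2-q}(2n\|\dot\eta\|)^2\big).
\]

(iii) Since $Ar=s\chi$,
\[
w(\tau)\odot A\Delta r=\Delta(sw\odot\chi)+s(1)\big(w(\tau)-w(1)\big)\odot\chi(1)-s(0)\big(w(\tau)-w(0)\big)\odot\chi(0).
\]
The first term has norm at most $\int s\cE+2\theta\int(s\|\dot w\|+|\dot s|\|w\|)$. For the other two, use $\|\chi\|_\infty\le2\theta$ and, for $e\in\{0,1\}$,
\[
s(e)\big(w(\tau)-w(e)\big)=\big(s(\tau)w(\tau)-s(e)w(e)\big)+\big(s(e)-s(\tau)\big)w(\tau).\qedhere
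\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
The bound $|\dot s|\le\sigma$ is immediate. Where $\delta_p\le3s$, the derivative of $\delta_p/s$ is at most $4\sigma/s$ in absolute value. Hence $|\dot f_p|\le Ck(f_p+1)\sigma/s$. Since $\|f\|\ge2^{k+1}\ge\sqrt n$, we get $\|\dot\pi\|\le Ck\sigma/s$, which bounds $\dot w^\circ$. From $\|\pi\|=1$ we have $\sum_p\pi_p\dot\pi_p=0$, and so
\[
\dot\beta=2\sum_p\pi_p\dot\pi_p(p-\beta)=2\sum_{p\ne p'}w^\circ_{pp'}\,\dot\pi_p\pi_{p'}\,(p-p').
\]
If $w^\circ_{pp'}>0$ then $\|p-p'\|\le6s$. Thus $\|\dot\beta\|_{w^\circ}\le12s\|\dot\pi\|\le Ck\sigma$.
\end{proof}

\section{Proofs for Section~\ref{sec:split} (Splitting off a finite set)}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
\emph{Step 1: the base point.}
Apply \eqref{eq:base} with $\delta_0=\|y\|+c$ and $\delta_p=\|y-p\|+4c$ for $p\ne0$. Set
\[
\xi_0=(y-\beta)/s,\qquad w_0=R^2w^\circ .
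\]
If $\|y\|<c/3$, then $s=\delta_0$ and $\delta_p>3s$ for all $p\ne0$. So $\beta=0$ and $w_0=0$ on this open region. Elsewhere $\omega\ge\frac13$, so $|\dot\delta_p|\le12\sigma$. In both cases $\|y-\beta\|\le3s$. It follows that
\begin{equation}\label{eq:s}
\|\xi_0\|\le9\omega,\qquad \omega|\dot s|\le4\sigma,\qquad \omega s\le2\|y\|,\qquad c\le s\le\dist(y,P)+4c .
\end{equation}

\emph{Step 2: successive projections.}
Put $\Lambda_j=R^{5(j+1)}$ and $\theta_j=1/(R^2\Lambda_j)$. For $0\le j<M$, let $\xi_{j+1}$ be the soft projection of $\xi_j$ with weights $w_j$ and threshold $\theta_j$. Let $h_j,\mu_j,\cE_j$ be the associated quantities. Define
\[
w_{j+1}=R^2(w_j+h_j),\qquad r_j=s\xi_j,\qquad N_j=y-r_j .
\]
By Lemma~\ref{lem:soft}(i), for every $j\le M$,
\begin{equation}\label{eq:pos}
\|\xi_j\|^2+\sum_{l<j}\|\xi_l-\xi_{l+1}\|^2\le81\omega^2 .
\end{equation}
We show by induction that
\begin{equation}\label{eq:inv}
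\|w_j\|\le\Lambda_j\omega,\qquad s\|\dot w_j\|\le\Lambda_j\sigma,\qquad \|\dot N_j\|_{w_j}\le\sigma/R .
\end{equation}
For $j=0$ we have $N_0=\beta$, and \eqref{eq:inv} follows from Step 1 and Lemma~\ref{lem:base}.

Suppose \eqref{eq:inv} holds up to an index $j<M$. Then $\theta_ls\|\dot w_l\|\le\sigma/R^2$ for $l\le j$. From $s\dot\xi_0=\dot y-\dot s\xi_0-\dot\beta$ and \eqref{eq:dual},
\[
s\ip{\dot\xi_0}{\dot\xi_1}\le C\sigma\|\dot\xi_1\|+\sigma\cE_0/R .
\]
Lemma~\ref{lem:soft}(ii) therefore gives $\|\dot\xi_1\|^2+\cE_0^2\le C\sigma^2/s^2$. For $1\le l\le j$ the same lemma gives
\[
\|\dot\xi_{l+1}\|^2+\|\dot\xi_l-\dot\xi_{l+1}\|^2+\cE_l^2\le\|\dot\xi_l\|^2+16\sigma^2/(s^2R^4).
\]
Summing and using $M\le R$, we obtain, with $C$ independent of $j$,
\begin{equation}\label{eq:vel}
\|\dot\xi_{j+1}\|^2+\sum_{l=1}^j\|\dot\xi_l-\dot\xi_{l+1}\|^2+\sum_{l=0}^j\cE_l^2\le C\sigma^2/s^2 .
\end{equation}
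Lemma~\ref{lem:soft} now yields $\|h_j\|\le CR^2\Lambda_j\omega$ and $s\|\dot h_j\|\le CkR^2\Lambda_j\sigma$. These prove the first two parts of \eqref{eq:inv} for $j+1$. Since $N_{j+1}-N_j=s\sum_a\mu_{j,a}a$, the lemma also gives
\[
\|\dot N_{j+1}-\dot N_j\|_{w_j+h_j}\le2\theta_j|\dot s|\,\|w_j+h_j\|+s\big(Ck\cE_j+4\theta_j\|\dot w_j\|\big)\le Ck\sigma .
\]
Hence $\|\dot N_{j+1}\|_{w_{j+1}}\le Ck\sigma/R^2\le\sigma/R$, which completes the induction.

\emph{Step 3: the map.}
Define the pieces
\[
D_0=N_1,\qquad D_j=N_{j+1}-N_j=r_j-r_{j+1}\quad(1\le j<M),\qquad D_M=r_M .
\]
They sum to $y$. By \eqref{eq:s}, \eqref{eq:pos} and \eqref{eq:vel},
\begin{equation}\label{eq:pieces}
\max_{1\le j\le M}\|\dot r_j\|^2+\sum_{j=0}^M\|\dot D_j\|^2\le C\sigma^2 .
\end{equation}
With $\alpha_j=\frac\pi2(1-j/M)$, set
\[
G=\sum_{j=0}^Me^{\ii\alpha_j}S^{-1}D_j,\qquad w=w_M .
\]
Summation by parts gives
\[
G=u+\sum_{j=1}^M\big(e^{\ii\alpha_{j-1}}-e^{\ii\alpha_j}\big)S^{-1}N_j
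=\ii u-\sum_{j=1}^M\big(e^{\ii\alpha_{j-1}}-e^{\ii\alpha_j}\big)S^{-1}r_j .
\]
The moduli of the coefficients sum to at most $2$, and $\|S^{-1}\|\le1$. Since $\|r_j\|\le9\omega s$ and $\Lambda_M\le d^{1/100}$, parts (i) and (ii) follow from \eqref{eq:s}, \eqref{eq:inv} and \eqref{eq:pieces}.

\emph{Step 4: nonadjacent pieces are almost orthogonal.}
Consider the segment in (iii). For any $\tau,\tau'\in[0,1]$ we have
\[
\omega(\tau)\le R\,\omega(\tau')+\|\Delta y\|/c(\tau),\qquad |\Delta c|\le Rc(\tau).
\]
Thus $\omega(\tau)|\Delta c|\le R\sigma(\tau')$, and integrating over $\tau'$ gives $\omega(\tau)|\Delta c|\le R\ell$. Since $\int|\dot s|\le\|\Delta y\|+4|\Delta c|$, we get $\omega(\tau)\int|\dot s|\le5R\ell$.

Lemma~\ref{lem:soft}(iii), together with \eqref{eq:s}, \eqref{eq:inv} and \eqref{eq:vel}, now shows that
\[
\|w_{l-1}(\tau)\odot A\Delta r_l\|\le C\ell\qquad(1\le l\le M,\ \tau\in[0,1]).
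\]
For $j<l$ we have $w_j\le w_{l-1}$, so $\|\dot N_j\|_{w_{l-1}}\le\sigma/R$. Let $T:\CC\to\CC$ be real-linear with $\|T\|\le2$. Integrating \eqref{eq:dual} along the segment gives $|\ip{T\Delta N_j}{\Delta r_l}|\le C\ell^2/R$ for $j<l$. By the definition of the pieces,
\begin{equation}\label{eq:orth}
|\ip{T\Delta D_j}{\Delta D_l}|\le C\ell^2/R\qquad\text{whenever }l\ge j+2 .
\end{equation}

\emph{Step 5: distortion.}
Put $U_j=S^{-1}\Delta D_j$, so that $\Delta u=\sum_jU_j$. Then
\[
\|\Delta G\|^2-\|\Delta u\|^2=2\sum_{j<l}\big\langle(e^{\ii(\alpha_j-\alpha_l)}-1)U_j,\,U_l\big\rangle .
\]
Since $S^{-1}$ is self-adjoint, \eqref{eq:orth} bounds the terms with $l\ge j+2$ by $CM^2\ell^2/R$ in total. For $l=j+1$ the angle is $\pi/(2M)$. Moreover
\[
\ip{\ii U_j}{U_l}=\lambda^{-1}\ip{\ii\Delta D_j}{\Delta D_l},
\]
because this form pairs real parts only with imaginary parts. Such a term is therefore at most $C(M^{-2}+(\lambda M)^{-1})\|\Delta D_j\|\|\Delta D_l\|$ in absolute value. Integrating \eqref{eq:pieces} gives $\sum_j\|\Delta D_j\|^2\le C\ell^2$. Part (iii) follows, since $\lambda\le M$ and $M^2/R\le1/(\lambda M)$.
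\end{proof}

\section{Proofs for Section~\ref{sec:tree} (A tree of splitters)}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Steps 1--3 concern one layer. Number its nodes $\nu=1,2,\dots$ from left to right. Write $u$, $y$ and $G$ for the concatenations of their inputs, stretched inputs and outputs. Let $t_0=\|y\|$.

\emph{Step 1: total weight.}
Proposition~\ref{prop:split}(i), applied to the earlier layers, gives the crude bound $\|y\|\le(C\lambda)^{k+1}\|z\|$. We also have $\varphi\ge\kappa\gamma^2\|z\|$ and $c_\nu^2\ge(\varphi^2+t_\nu^2)/R^2$. Using $\min\{1,x\}\le2\log(1+x)$,
\begin{equation}\label{eq:active}
\sum_\nu\omega_\nu^2\le2R^2\sum_\nu\log\frac{\varphi^2+t_{\nu-1}^2}{\varphi^2+t_\nu^2}
=2R^2\log\Big(1+\frac{\|y\|^2}{\varphi^2}\Big)\le CR^2B .
\end{equation}

\emph{Step 2: variation of the cutoffs.}
Compare two inputs $(z,s)$ and $(z',s')$, and put
\begin{gather*}
D^2=\|\Delta z\|^2+|\Delta s|^2,\qquad E=\|\Delta y\|+D,\\
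m_\nu=\|y_\nu\|^2+\|y'_\nu\|^2,\qquad \bar c_\nu=\max\{c_\nu,c_\nu'\}.
\end{gather*}
By \eqref{eq:cutoff},
\begin{equation}\label{eq:dc}
|\Delta c_\nu|\le|\Delta t_\nu|/R+2\kappa D\le2E/R .
\end{equation}
We claim that
\begin{equation}\label{eq:hardy}
\sum_\nu\min\{1,m_\nu/\bar c_\nu^2\}\,|\Delta c_\nu|^2\le CE^2 .
\end{equation}
We have $\min\{1,m_\nu/\bar c_\nu^2\}\le\omega_\nu^2+\omega_\nu'^2$. So by \eqref{eq:active}, the term $2\kappa D$ in \eqref{eq:dc} contributes at most $CD^2$.

For the other term, put
\[
T_\nu=\sum_{\nu'>\nu}m_{\nu'}=t_\nu^2+t_\nu'^2,\qquad
V_\nu=\sum_{\nu'>\nu}\sqrt{m_{\nu'}}\,\|\Delta y_{\nu'}\| .
\]
If $T_\nu=0$ then $\Delta t_\nu=0$. Otherwise,
\[
|\Delta t_\nu|^2=\frac{|t_\nu^2-t_\nu'^2|^2}{(t_\nu+t'_\nu)^2}\le\frac{2V_\nu^2}{T_\nu},\qquad
\frac1{R^2}\min\Big\{1,\frac{m_\nu}{\bar c_\nu^2}\Big\}\le\min\Big\{1,\frac{2m_\nu}{T_\nu}\Big\}\le\frac{3m_\nu}{T_{\nu-1}} .
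\]
Let $f$ equal $\|\Delta y_\nu\|/\sqrt{m_\nu}$ on each interval $(T_\nu,T_{\nu-1})$ and vanish elsewhere. Then $V_\nu=\int_0^{T_\nu}f$. The contribution is therefore at most a constant times
\[
\sum_{\nu:T_\nu>0}V_\nu^2\Big(\frac1{T_\nu}-\frac1{T_{\nu-1}}\Big)
\le\int_0^\infty\Big(\frac1x\int_0^xf\Big)^2dx\le4\int_0^\infty f^2=4\|\Delta y\|^2 .
\]
The second inequality is Hardy's inequality. This proves \eqref{eq:hardy}.

\emph{Step 3: distortion of one layer.}
We first dispose of the nodes with $c_\nu<c'_\nu/R$. For such a node, \eqref{eq:dc} gives
\[
t_\nu\le Rc_\nu<c'_\nu\le2|\Delta c_\nu|\le4E/R .
\]
Replace $c_\nu$ by $c'_\nu$ in the unprimed evaluation of all these nodes.
\begin{itemize}
\item At the leftmost of them, $\nu_0$, the output changes by at most $C|\Delta c_{\nu_0}|\le CE/R$, by Proposition~\ref{prop:split}(ii).
\item At each of the others it changes by at most $C\|y_\nu\|$, by Proposition~\ref{prop:split}(i). Together these changes have norm at most $Ct_{\nu_0}\le CE/R$.
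\end{itemize}
Treat the nodes with $c'_\nu<c_\nu/R$ symmetrically. In total, $\Delta G$ changes by at most $CE/R$.

After the replacements, Proposition~\ref{prop:split}(iii) applies at every node. At a modified node, $\ell_\nu=\|\Delta y_\nu\|$. At any other node,
\begin{align*}
\ell_\nu&\le\|\Delta y_\nu\|+\min\big\{|\Delta c_\nu|,\ \sqrt{m_\nu}\,|\log(c_\nu/c'_\nu)|\big\}\\
&\le\|\Delta y_\nu\|+C(\log R)\min\{1,\sqrt{m_\nu}/\bar c_\nu\}\,|\Delta c_\nu| .
\end{align*}
By \eqref{eq:hardy}, $\sum_\nu\ell_\nu^2\le CE^2\log^2R$. Put $\vartheta=\log^2R/(\lambda M)$. The modified $\Delta G$ then has squared norm within $C\vartheta E^2$ of $\|\Delta u\|^2$, and in particular has norm at most $CE$. Undoing the replacements costs $CE^2/R\le C\vartheta E^2$. Thus
\begin{equation}\label{eq:layer}
\big|\|\Delta G\|^2-\|\Delta u\|^2\big|\le C\vartheta E^2 .
\end{equation}

\emph{Step 4: summing over layers.}
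Let $a_j$ be the squared distance between the two states in $\cZ$ after $j$ layers, so $a_0=\|\Delta z\|^2$. Let $b_j$ be the imaginary input of the next layer. By \eqref{eq:layer},
\[
|a_{j+1}-a_j|\le C\vartheta\big(a_j+\lambda^2\|\Delta b_j\|^2+D^2\big).
\]
The vectors $b_0,\dots,b_k$ are disjoint blocks of the original input $z$. Hence $\sum_j\|\Delta b_j\|^2\le D^2$. As long as the preceding values are at most $2D^2$, we obtain from \eqref{eq:param2}
\[
|a_j-a_0|\le C\vartheta(k+\lambda^2)D^2\le C\sqrt{c_1}\,\varepsilon D^2\le\varepsilon D^2 ,
\]
provided $c_1$ is small enough. By induction this holds for all $j$, which proves (i).

\emph{Step 5: proof of (ii).}
Put $v=\|\dot z\|+|\dot s|$. By Step 4, every layer has $\|\dot y\|\le2\lambda v$, and so $|\dot c_\nu|\le v$. Summing over the nodes of all layers and using \eqref{eq:active},
\[
\sum_\nu\omega_\nu^2\le CkR^2B,\qquad \sum_\nu\sigma_\nu^2\le CkR^2B\,v^2 .
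\]
The map $K$ is the sum of the displacements of all the nodes, and $c_\nu\ge\kappa s$. By Proposition~\ref{prop:split}(i)--(ii), the three claimed bounds hold with $C\sqrt k\,R^2B\,d^{1/100}$ in place of $\Lambda$. This quantity is at most $\Lambda$ for large $d$.

No step used the presence of the last layer.
\end{proof}

\section{Proofs for Section~\ref{sec:transfer} (Returning to dimension \texorpdfstring{$d$}{d})}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
In this proof $\cZ$ is a real space and all coefficients are real. There are at most $n^4$ atoms, all of norm one. By \eqref{eq:JL}, for $u,u'$ in their span,
\begin{equation}\label{eq:JL2}
|\ip{\Pi u}{\Pi u'}-\ip u{u'}|\le\Lambda^{-11}\|u\|_{\cA}\|u'\|_{\cA}.
\end{equation}
We construct a lift $g:\R^d\to\cZ$ for which increments of $y-\Pi g(y)$ are almost orthogonal to the corresponding increments of $\Pi K$.

\emph{Step 1: a fixed-point equation for the lift.}
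For $y\in\R^d$, apply \eqref{eq:base} to $X$ with $\delta_x=\|y-\Pi x\|+\gamma$. This gives $s$, $\beta$ and $w^\circ$ as functions of $y$. For a trial point $g\in\cZ$, put
\[
\xi=(y-\Pi\beta)/s,\qquad w=\Lambda^2\big(w^\circ,\,W(g,s)\big),\qquad \theta=\Lambda^{-4}.
\]
Here $w^\circ$ weights the directions of $X$ and $W$ weights the other atoms. We have $\|\xi\|\le3$. Let $\eta\in\R^d$ be the soft projection of $\xi$ with respect to the atoms $\Pi a$, and define
\[
\hat g=\beta+s\sum_a\mu_aa,\qquad r=s\eta .
\]
The optimality condition says that $y=\Pi\hat g+r$.

Consider a path of $(y,g)$ and put $v=\|\dot y\|+\|\dot g\|/\Lambda$. Lemma~\ref{lem:base} and Proposition~\ref{prop:tree}(ii) give
\begin{equation}\label{eq:tw}
|\dot s|\le\|\dot y\|,\qquad \|\dot\beta\|_w\le\|\dot y\|,\qquad \|w\|\le2\Lambda^3,\qquad
s\|\dot w\|\le C\Lambda^3(\|\dot y\|+\|\dot g\|).
\end{equation}
Thus $\theta s\|\dot w\|\le Cv$. From $s\dot\xi=\dot y-\dot s\xi-\Pi\dot\beta$ we get $s\ip{\dot\xi}{\dot\eta}\le Cv(\|\dot\eta\|+\cE)$. By Lemma~\ref{lem:soft},
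\begin{equation}\label{eq:te}
s(\cE+\|\dot\eta\|)\le Cv,\qquad \|\dot r\|\le Cv,\qquad \big\|\dot{\hat g}\big\|_{w+h}\le Ckv .
\end{equation}
Since $\|w+h\|\le C\Lambda^4$, we get $\|\dot{\hat g}\|_{\cA}\le\Lambda^5v$. Also $\|\Pi\dot{\hat g}\|=\|\dot y-\dot r\|\le Cv$. Now \eqref{eq:JL2} gives
\[
\big\|\dot{\hat g}\big\|\le Cv=C\|\dot y\|+C\|\dot g\|/\Lambda .
\]
So for each $y$ the map $g\mapsto\hat g$ is a contraction, and its fixed point $g(y)$ is $C$-Lipschitz in $y$.

\emph{Step 2: the map.}
Define
\[
\Psi y=y+\Pi K\big(g(y),s(y)\big).
\]
If $y=\Pi x$ with $x\in X$, then $s=\gamma$ and $\delta_{x'}\ge3\gamma$ for $x'\ne x$. Hence $\beta=x$, $\xi=\eta=0$ and $g(y)=x$. This gives $\Psi(\Pi x)=\Pi\Phi(x,\gamma)$.

\emph{Step 3: distortion.}
Let $y$ move along a segment, with $g=g(y)$, so that $v\le C\|\Delta y\|$. Since $\Delta y=\Pi\Delta g+\Delta r$,
\begin{equation}\label{eq:three}
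\|\Delta\Psi\|^2-\|\Delta y\|^2=2\ip{\Pi\Delta g}{\Pi\Delta K}+\|\Pi\Delta K\|^2+2\ip{\Delta r}{\Pi\Delta K}.
\end{equation}
Integrating along the segment gives $\|\Delta g\|_{\cA}\le C\Lambda^5\|\Delta y\|$ and $\|\Delta K\|_{\cA}\le C\Lambda^2\|\Delta y\|$. By \eqref{eq:JL2}, the sum of the first two terms in \eqref{eq:three} is within $C\Lambda^{-4}\|\Delta y\|^2$ of
\[
2\ip{\Delta g}{\Delta K}+\|\Delta K\|^2=\|\Delta\Phi\|^2-\|\Delta g\|^2 .
\]
By Proposition~\ref{prop:tree}(i), this is at most $C\varepsilon\|\Delta y\|^2$ in absolute value.

For the last term, the factor $\Lambda^2$ in $w$ gives $\|\dot K\|_w\le C\|\Delta y\|/\Lambda$. Lemma~\ref{lem:soft}(iii), with \eqref{eq:tw} and \eqref{eq:te}, gives $\|w(\tau)\odot A\Delta r\|\le C\|\Delta y\|$ for all $\tau$, where $A$ refers to the atoms $\Pi a$. Integrating \eqref{eq:dual} yields
\[
|\ip{\Delta r}{\Pi\Delta K}|\le C\|\Delta y\|^2/\Lambda\le\varepsilon\|\Delta y\|^2 .\qedhere
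\]
\end{proof}

\section{Proofs for Section~\ref{sec:adversary} (The resisting oracle)}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the oracle is well defined.}
For unit vectors $a,a'$ and a Haar-distributed orthogonal matrix $O$, the spherical cap bound gives
\[
\Pr\big(|\ip{Oa}{a'}|>d^{-1/3}\big)\le2\exp(-d^{1/3}/2).
\]
Since $\log n\le\log^2d$, a union bound shows that any $n^8$ such events can be avoided simultaneously. So a matrix satisfying \eqref{eq:fresh} exists.

In the run on $x_t$, every imaginary input is zero. A node with $\min I^-_\nu>t$ lies in the right subtree of a node whose left interval contains $t$. That node multiplies its real input by $\ii$, and so passes zero to its right child. This confirms that nodes with $\min I^-_\nu>t$ receive zero, and that $\hat p_t$ vanishes on the slots beyond $t$.

A node that touches slot $t$ has $\max I^-_\nu=t$ or $\max I^+_\nu=t$. In both cases its set is fixed by time $t$. Each $P_\nu$ has at most $n$ elements.

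\emph{Step 2: the finished tree reproduces the runs.}
The points $x_t$ are at mutual distance at least $2^{-B}$ and satisfy $\|x_t\|\le\sqrt d\,2^B\le1/\gamma$. So $\varphi\le2\gamma$ in each run. Apply a finished layer to the state that entered this layer in the run on $x_t$, and compare the outputs node by node.
\begin{itemize}
\item A node with $\max I^-_\nu<t$ has the same set, input and cutoff as in the run, so it gives the same output.
\item A node with $\min I^-_\nu>t$ returns zero, by Proposition~\ref{prop:split}(i).
\item At most one node has $t\in I^-_\nu$. Its input belongs to $P_\nu$. All nodes to its right have zero input, so $c_\nu=\varphi$. By Proposition~\ref{prop:split}(i), its output is within $C\gamma$ of $\ii u_\nu$.
\end{itemize}
For fixed $\varphi$, Proposition~\ref{prop:split}(ii) shows that a layer is Lipschitz with constant $C\lambda\sqrt n\le n$. Hence the output of the $k$ finished layers on $(x_t,\gamma)$ is within $n^{k+1}\gamma\le\sqrt\gamma$ of $\hat p_t$.

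Let $p_t\in(\R^d)^n$ be that output with slot $n$ set to zero. Since $\hat p_t$ vanishes on slot $n$, this changes the output by at most $\sqrt\gamma$. Note that $p_1=0$. Choose $P_*=\{p_1,\dots,p_{n-1}\}$, which completes the definition of $\Phi$. Applying Proposition~\ref{prop:split}(i) to the last layer gives
\begin{equation}\label{eq:match}
\|\Phi(x_t,\gamma)-\ii\hat p_t\|\le C\sqrt\gamma .
\end{equation}

\emph{Step 3: the atoms of the last layer are short combinations.}
Apply Proposition~\ref{prop:tree} without the last layer. For $t\ne t'$, part (i) gives
\[
\|p_t-p_{t'}\|\ge\sqrt{1-\varepsilon}\,\|x_t-x_{t'}\|-2\sqrt\gamma\ge\tfrac12\|x_t-x_{t'}\| .
\]
Since $x_t$ is supported on slot $n$, the vector $p_t$ is the restriction of the displacement of the tree to the slots $l<n$. By part (ii) and \eqref{eq:dual}, $p_t-p_{t'}$ is a combination of tree atoms in those slots, with coefficients of $\ell_1$ norm at most $\Lambda^2\|x_t-x_{t'}\|$. Hence every direction of $P_*$ is such a combination with $\ell_1$ norm at most $2\Lambda^2$.

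\emph{Step 4: the map $\Pi$.}
Let $X=\{x_1,\dots,x_{n-1}\}$. Call the following unit vectors \emph{basic}:
\begin{itemize}
\item the tree atoms and the directions of $X$, which lie in the first half of $\cZ$;
\item the vectors $\ii a$, where $a$ is a tree atom in a slot $l<n$.
\end{itemize}
Each basic vector is supported on one slot. For $z,z'\in(\R^d)^n$ define
\[
\Pi(z+\ii z')=\sum_{l\le n}O'_lz_l+\sum_{l<n}Q_lz'_l .
\]
The orthogonal matrices $O'_1,\dots,O'_n$ are chosen in turn, as in Step 1. We require that the image under $O'_l$ of each basic vector in its slot has inner product at most $d^{-1/3}$ in absolute value with the images of all basic vectors in earlier slots and in the second half.

By this choice and \eqref{eq:fresh}, $\Pi$ preserves inner products of basic vectors up to $2d^{-1/3}$. By Step 3, it preserves inner products of all atoms up to
\[
(2\Lambda^2)^2\cdot2d^{-1/3}\le\Lambda^{-11}.
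\]
It also preserves distances on $X$, because $\Pi x_t=O'_nx_t$. Proposition~\ref{prop:transfer} therefore provides a map $\Psi$.

\emph{Step 5: the operator.}
We have $\Pi(\ii\hat p_t)=v_t$ and $\|\Pi\|\le\sqrt{2n}$. So \eqref{eq:match} gives
\[
\|v_t-\Psi(O'_nx_t)\|\le C\sqrt{n\gamma}.
\]
The map $x_t\mapsto v_t-\Psi(O'_nx_t)$ is thus Lipschitz on $X$ with constant $C\sqrt n\,2^{-B}\le\varepsilon$. By the theorem of \citet{kirszbraun}, a Lipschitz map from a subset of $\R^d$ to $\R^d$ extends to all of $\R^d$ with the same constant. Let $H$ be such an extension and put
\[
\widetilde\Psi z=\Psi(O'_nz)+Hz .
\]
Then $\widetilde\Psi x_t=v_t$ for all $t$. Taking $\varepsilon=\delta/C$ with $C$ large enough ensures that
\[
(1+\delta)^{-1/2}\|\Delta z\|\le\|\Delta\widetilde\Psi\|\le(1+\delta)^{1/2}\|\Delta z\| .
\]
Finally, set
\[
F=\frac{\widetilde\Psi}{\sqrt{1+\delta}}-\frac{e_1}{1+\delta}.
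\]
This operator gives exactly the answers \eqref{eq:answer}. Since the method is deterministic, it makes the same queries when run on $F$.

We have $(1+\delta)^{-1}\|\Delta z\|\le\|\Delta F\|\le\|\Delta z\|$, and consequently
\[
\ip{\Delta F}{\Delta z}\ge-\|\Delta F\|\,\|\Delta z\|\ge-(1+\delta)\|\Delta F\|^2 .
\]
The range of $F$ is closed because $F$ is bi-Lipschitz, and open by invariance of domain. So $F$ is a bijection, and its zero satisfies $\|z^\star\|\le(1+\delta)\|F0\|=1$. Assumption~\ref{ass:F} therefore holds with $L=1$ and $\rho=-(1+\delta)$.

The first $n-2$ queries of the method are among $x_1,\dots,x_{n-1}$. Since $v_t\perp e_1$, each of them has residual at least $1/(1+\delta)=\|F0\|\ge\frac12$. The value of $n$ in \eqref{eq:param} gives the stated number of queries.
\end{proof}

\end{document}
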